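# EVOLUTIONARY PARETO DISTRIBUTIONS: A SHORT PROOF OF THE CHANGE POINT LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Picard and Tribouley studied a Pareto sample whose index jumps by a small amount $d_n$ at an unknown threshold. They showed that its likelihood ratio process has the limit of a change point experiment. We give a short proof based on one exact identity and one fourth moment bound. It treats the four parameters together and covers the whole range $d_n\to0$, $nd_n^2\to\infty$. We deduce the joint limit law of the maximum likelihood estimators, and show that extreme thresholds must be excluded from the maximization when $nd_n^2=o(\log\log n)$.

**Keywords:** Change point; Likelihood process; Martingale; Pareto distribution

## 1. Introduction

This paper concerns the likelihood of independent variables $X_1,\dots,X_n$ with distribution function $F$ given by

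$$
1-F(x)=\exp\Big(-\int_{x_0}^x\lambda(s)\frac{ds}{s}\Big)\quad(x\ge x_0),\qquad
\lambda(s)=\alpha1_{\{s\le x_1\}}+\beta1_{\{s>x_1\}},\tag{1}
$$

where $0<x_0<x_1$. The Pareto index is $\alpha$ up to $x_1$ and $\beta$ afterwards.

Picard and Tribouley [13] found the limit of the likelihood ratio process when $d_n=\beta-\alpha$ tends to zero, following Ibragimov and Khas'minskii [9] and Deshayes and Picard [7]. Their proof expands the log-likelihood into terms whose diverging means cancel. Tightness is obtained by interpolating the main term, expanding it in the Ciesielski basis, and bounding the coefficients in two ranges of scales. Their theorem is stated for $nd_n^2\to\infty$, while the two propositions behind it assume $nd_n^4\to\infty$.

The present proof avoids this work in three ways.

- We condition on the smallest observation. This disposes of $x_0$ and of the discontinuity that it creates.
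- We centre the counts by their compensator instead of their mean. The three remaining terms become instances of one identity, and nothing has to cancel.
- The centred counts form a martingale which is also a sum of i.i.d. terms. One moment bound then gives the finite-dimensional limits, by Lyapunov's theorem, and tightness, by Doob's inequality.

No functional central limit theorem or general theorem on likelihood processes is used.

The tools are classical. On the logarithmic scale, (1) is the hazard change point model of Matthews and Farewell [12]; see Ferger [8] for estimation with a fixed jump. The martingale is that of Aalen [1]. Its convergence could also be drawn from Rebolledo's theorem [14], and Loynes [11] showed that for martingales tightness can follow from finite-dimensional convergence. The closest later work known to us is that of Dachian and Yang [5], on Poisson processes with a vanishing jump and one unknown parameter. They reach the same range of jump sizes through a convergence theorem for processes with independent increments, a property that our process lacks. For the estimators, we localize by a maximal inequality as in Bai [2], and conclude by the usual argmax argument [10]. The role of $\log\log n$ is familiar for changes in a sequence of observations; see Csörgő and Horváth [4].

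## 2. Limit of the likelihood ratio process

Let $L_n$ be the likelihood built from the density $\lambda(x)(1-F(x))/x$, $x\ge x_0$. With $d_n=\beta_n-\alpha_n$, set

$$
\Gamma_n(u,v,w,t)=\frac{L_n\big(x_0+\frac wn,\ x_1+\frac t{nd_n^2},\ \alpha_n+\frac u{\sqrt n},\ \beta_n+\frac v{\sqrt n}\big)}{L_n(x_0,x_1,\alpha_n,\beta_n)}.
$$

**THEOREM 1.** – *Fix $0<x_0<x_1$. Assume that $\alpha_n$ and $\beta_n$ tend to $\alpha^*\in(0,\infty)$ and that $nd_n^2\to\infty$. Put*

$$
q=\Big(\frac{x_0}{x_1}\Big)^{\alpha^*},\qquad\sigma_1^2=\frac{1-q}{\alpha^{*2}},\qquad\sigma_2^2=\frac q{\alpha^{*2}},\qquad\gamma=\frac q{\alpha^*x_1}.
$$

*Under the parameter $(x_0,x_1,\alpha_n,\beta_n)$, the process $\Gamma_n$ converges weakly, for uniform convergence on compact subsets of $\mathbb R^4$, to*

$$
\Gamma(u,v,w,t)=1_{\{w\le E\}}\exp\Big(u\xi_1-\frac{u^2\sigma_1^2}2+v\xi_2-\frac{v^2\sigma_2^2}2+\sqrt\gamma\,W(t)-\frac{\gamma|t|}2+\frac{w\alpha^*}{x_0}\Big).\tag{2}
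$$

*Here $\xi_j\sim\mathcal N(0,\sigma_j^2)$, $W$ is a standard two-sided Brownian motion, $E$ is exponential with rate $\alpha^*/x_0$, and the four are independent.*

The paths have jumps, so we specify the mode of convergence. For every compact box $Q$, we have $\mathbb E\Phi(\Gamma_n|_Q)\to\mathbb E\Phi(\Gamma|_Q)$ whenever $\Phi$ is bounded, continuous for the supremum norm, and measurable for the $\sigma$-field generated by the evaluations.

This is Theorem 1 of [13], with some slips of normalization corrected. The quantities $\sigma_1^2$, $\sigma_2^2$ and $\gamma|t|$ are the variances found in Proposition 1 of that paper. The variable with rate $\alpha^*$ is $E/x_0$, and the indicator multiplies the likelihood ratio itself.

## 3. Estimation

As in [13], the threshold is sought among the order statistics. If it is placed at $X_{(k)}$, $2\le k\le n-1$, the likelihood is largest when the lower endpoint is $X_{(1)}$ and the indices are

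$$
a_k=\frac k{\sum_i\log\big((X_i\wedge X_{(k)})/X_{(1)}\big)},\qquad b_k=\frac{n-k}{\sum_i\log^+(X_i/X_{(k)})}.
$$

Let $\hat k$ be the smallest maximizer of $L_n(X_{(1)},X_{(k)},a_k,b_k)$ over a set $\mathcal K$ of ranks. Put

$$
(\hat x_0,\hat x_1,\hat\alpha,\hat\beta)=(X_{(1)},X_{(\hat k)},a_{\hat k},b_{\hat k}).
$$

**THEOREM 2.** – *In the setting of Theorem 1, suppose that either*

*(i) $\mathcal K=\{k:\varepsilon n\le k\le(1-\varepsilon)n\}$ for a fixed $0<\varepsilon<\min(q,1-q)$, or*

*(ii) $\mathcal K=\{2,\dots,n-1\}$ and $nd_n^2/\log\log n\to\infty$.*

*Then*

$$
\Big(n(\hat x_0-x_0),\ \sqrt n(\hat\alpha-\alpha_n),\ \sqrt n(\hat\beta-\beta_n),\ nd_n^2(\hat x_1-x_1)\Big)\Longrightarrow\Big(E,\ \frac{\xi_1}{\sigma_1^2},\ \frac{\xi_2}{\sigma_2^2},\ \zeta\Big),
$$

*where $\zeta$ is the almost surely unique maximizer of $\sqrt\gamma\,W(t)-\gamma|t|/2$. The four limits are independent.*

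### 3.1. The need for trimming

Case (ii) contains the range $nd_n^4\to\infty$ treated by the propositions of [13]. Theorem 2 of that paper is stated with neither trimming nor an extra growth condition. The next result shows that some such restriction is necessary.

**THEOREM 3.** – *In the setting of Theorem 1, let $\mathcal K=\{2,\dots,n-1\}$ and $nd_n^2=o(\log\log n)$. Then $\min(\hat k,n-\hat k)/n\to0$ in probability. In particular, $\hat x_1$ is not consistent.*

## 4. Proofs

We write $\alpha,\beta$ for $\alpha_n,\beta_n$, and $\lambda$ for the true index function. Throughout, $n$ is large, and intervals have the form $(x,y]$ or $(x,\infty)$.

### 4.1. Proof of Theorem 1

At a fixed $r>0$, the density of $E_n=n(X_{(1)}-x_0)$ is

$$
\frac\alpha{x_0}\Big(1+\frac r{nx_0}\Big)^{-n\alpha-1},
$$

which tends to the density of $E$. By Scheffé's lemma and dominated convergence, it is enough to prove the theorem conditionally on $E_n=r$, with $E$ replaced by $r$ in (2). The same reduction applies to Theorems 2 and 3, so **all probabilities below are conditional on $E_n=r$.**

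The minimum is now the deterministic point $z=x_0+r/n$. The other $n-1$ observations are i.i.d., and their law $p$ is (1) with $z$ in place of $x_0$.

Let $R(x)$ be the number of observations larger than $x$. Define three measures carried by $(z,\infty)$:

$$
N(I)=\#\{i:X_i\in I\},\qquad S(I)=\int_IR(x)\frac{dx}x,\qquad M(I)=N(I)-\int_I\lambda\,dS.
$$

Let $I_1=(z,x_1]$, $I_2=(x_1,\infty)$ and $y_t=x_1+t/(nd_n^2)$. Let $J_t$ be the interval between $x_1$ and $y_t$. Put

$$
\xi_{j,n}=\frac{M(I_j)}{\alpha^*\sqrt n},\qquad V_{j,n}=\frac{S(I_j)}{\alpha^*n},\qquad W_n(t)=-\operatorname{sgn}(t)\frac{d_nM(J_t)}{\alpha^*},\qquad A_n(t)=\frac{d_n^2S(J_t)}{\alpha^*}.
$$

Proposition 1 below writes $\Gamma_n=1_{\{w\le r\}}e^{\Lambda_n}$ and expresses $\Lambda_n$ through these quantities. Proposition 2 gives their joint limit. By Slutsky's lemma, $\Lambda_n$ then converges weakly to the exponent in (2). Since $r$ is fixed, the map $\Lambda\mapsto1_{\{w\le r\}}e^\Lambda$ is continuous for the supremum norm on a box. The theorem follows. ∎

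### 4.2. Expansion of the log-likelihood

**PROPOSITION 1.** – *On each compact set, for $n$ large, $\Gamma_n=1_{\{w\le r\}}e^{\Lambda_n}$, where*

$$
\begin{aligned}
\Lambda_n={}&u\xi_{1,n}-\frac{u^2}2V_{1,n}+v\xi_{2,n}-\frac{v^2}2V_{2,n}+W_n(t)-\frac12A_n(t)+\frac{w\alpha^*}{x_0}\\
&+o(1)\Big(1+\sum_{j=1,2}(|\xi_{j,n}|+V_{j,n})+|W_n(t)|+A_n(t)\Big).
\end{aligned}
$$

*The $o(1)$ is uniform in the sample and on the compact set.*

*Proof of Proposition 1.* – Consider a parameter $(x,y,a,b)$ with $y>z$, and let $\mu$ be its index function. The likelihood vanishes if $x>z$, which gives the indicator. If $x\le z$, then by (1)

$$
\log L_n(x,y,a,b)=-\sum_i\log X_i+\Big[\log a-na\log\frac zx\Big]+\int(\log\mu\,dN-\mu\,dS).\tag{3}
$$

From the true parameter to the perturbed one, the bracket increases by $w\alpha^*/x_0+o(1)$.

Now let $I$ be an interval on which $\lambda$ is constant. Changing $\mu$ on $I$ from the constant $\lambda+f$ to the constant $\lambda+g$ adds to the integral exactly

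$$
N(I)\log\frac{\lambda+g}{\lambda+f}-(g-f)S(I)=\int_f^g\frac{M(I)-sS(I)}{\lambda+s}\,ds.
$$

If $f,g=O(\delta_n)$ with $\delta_n\to0$, the denominator tends uniformly to $\alpha^*$. The increase is therefore

$$
\frac{g-f+o(\delta_n)}{\alpha^*}\,M(I)-\frac{g^2-f^2+o(\delta_n^2)}{2\alpha^*}\,S(I).\tag{4}
$$

We reach the perturbed index function by three such changes.

1. On $I_1$, take $(f,g)=(0,u/\sqrt n)$.
2. On $I_2$, take $(f,g)=(0,v/\sqrt n)$.
3. On $J_t$, take $(f,g)=(v/\sqrt n,\,-d_n+u/\sqrt n)$ if $t>0$, and $(f,g)=(u/\sqrt n,\,d_n+v/\sqrt n)$ if $t<0$.

Apply (4) with $\delta_n=n^{-1/2}$ to the first two changes and with $\delta_n=|d_n|$ to the third. In the third, $f=o(d_n)$ and $g=-\operatorname{sgn}(t)d_n+o(d_n)$, because $nd_n^2\to\infty$. The three increases and the bracket add up to the stated expansion. ∎

### 4.3. Convergence of the process $W_n$

**PROPOSITION 2.** – *For uniform convergence on compact sets, $(\xi_{1,n},\xi_{2,n},W_n)\Rightarrow(\xi_1,\xi_2,\sqrt\gamma\,W)$. Moreover, in probability, $V_{j,n}\to\sigma_j^2$ and $A_n(t)\to\gamma|t|$ uniformly on compact sets.*

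The measure $M$ is the sum of $n-1$ independent copies of

$$
m(I)=1_{\{X\in I\}}-\int_I1_{\{X>s\}}\lambda(s)\frac{ds}s,\qquad X\sim p.
$$

We use the following lemma, proved in Section 4.3.4.

**LEMMA 1.** – *The process $x\mapsto M((z,x])$ is a right-continuous martingale. For all intervals $I,J$,*

$$
\mathbb E\,m(I)=0,\qquad\mathbb E\,m(I)m(J)=p(I\cap J),\qquad\mathbb E\,m(I)^4\le9p(I).
$$

*Consequently $\mathbb EM(I)^2\le np(I)$ and $\mathbb EM(I)^4\le3(np(I))^2+9np(I)$.*

*Proof of Proposition 2.* – The density of $p$ is bounded uniformly in $n$. It tends to $\alpha^*q/x_1$ uniformly on any neighbourhoods that shrink to $x_1$. Hence, for fixed $s<t$,

$$
nd_n^2\,p((y_s,y_t])\to\alpha^{*2}\gamma(t-s),\qquad\text{and also}\qquad p(I_j)\to\alpha^{*2}\sigma_j^2.\tag{5}
$$

#### 4.3.1. Finite-dimensional distributions

The vector $(\xi_{1,n},\xi_{2,n},W_n(t_1),\dots,W_n(t_k))$ is a sum of i.i.d. centred vectors. By Lemma 1 and (5), its covariance matrix tends to the required one. In particular, $\xi_{1,n}$ and $\xi_{2,n}$ are uncorrelated, and

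$$
\operatorname{Cov}(\xi_{j,n},W_n(t))=O\big(\sqrt n\,|d_n|\,p(J_t)\big)=O\big((nd_n^2)^{-1/2}\big)\to0.
$$

The fourth moments of the summands add up to $O(n^{-1}+d_n^2)$. Lyapunov's theorem gives the joint Gaussian limit, and with it the independence.

#### 4.3.2. Tightness

For $t\ge s$, the increment $W_n(t)-W_n(s)=-d_nM((y_s,y_t])/\alpha^*$ is a martingale in $t$, whatever the signs of $s$ and $t$. Doob's inequality, Lemma 1 and (5) give

$$
\mathbb P\Big(\sup_{s\le t\le s+\delta}|W_n(t)-W_n(s)|>\eta\Big)\le\frac{3\gamma^2\delta^2+o(1)}{\eta^4}.
$$

Divide $[-T,T]$ into $2T/\delta$ intervals of length $\delta$ and add these bounds:

$$
\limsup_n\mathbb P\Big(\sup_{s,t\in[-T,T],\ |t-s|\le\delta}|W_n(t)-W_n(s)|>3\eta\Big)\le\frac{6T\gamma^2\delta}{\eta^4}.
$$

The right side tends to zero with $\delta$. This asymptotic equicontinuity, together with finite-dimensional convergence, is the standard criterion for weak convergence to a continuous process [3].

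#### 4.3.3. The drift terms

By Chebyshev's inequality,

$$
\int_{I_j}\lambda\,dS=N(I_j)-M(I_j)=np(I_j)+O_P(\sqrt n),
$$

so $V_{j,n}\to\sigma_j^2$. The binomial variables $R(y_{-T})$ and $R(y_T)$ are both $nq+o_P(n)$. Since $R$ is monotone, the same holds uniformly between $y_{-T}$ and $y_T$. Integrating $R(x)/x$ over $J_t$ gives $A_n(t)=\gamma|t|+o_P(1)$, uniformly for $|t|\le T$. ∎

#### 4.3.4. Proof of Lemma 1

Let $I$ have left endpoint $x\ge z$, and put $h=\int_I\lambda(s)\,ds/s$. If $X\le x$, then $m(I)=0$. Given $X>x$, the variable $Y=\int_x^X\lambda(s)\,ds/s$ is standard exponential, and $m(I)=1_{\{Y\le h\}}-Y\wedge h$. The conditional moment of order $k$ is therefore

$$
\int_0^h(1-s)^ke^{-s}ds+(-h)^ke^{-h}=
\begin{cases}
0,&k=1,\\
1-e^{-h},&k=2,\\
9(1-e^{-h})-(8h+6h^2)e^{-h},&k=4,
\end{cases}
$$

as one checks by differentiating in $h$. For $h=\infty$, the terms containing $e^{-h}$ are zero.

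The first line is the martingale property for the filtration that reveals the observations in increasing order. It also makes the values of $m$ on disjoint intervals orthogonal. Since $p(I)=\mathbb P(X>x)(1-e^{-h})$, the other two lines give the remaining assertions on $m$. The bounds on $M$ follow by expanding the powers of a sum of independent centred variables. ∎

This completes the proof of Theorem 1.

### 4.4. Proof of Theorem 2, case (i)

Write $\hat\alpha=\alpha+\hat u/\sqrt n$, $\hat\beta=\beta+\hat v/\sqrt n$ and $\hat x_1=y_{\hat t}$. We first show that $\hat\theta=(\hat u,\hat v,\hat t)$ is tight. Inequalities between random quantities below hold with probability tending to one.

*The fitted indices.* By the law of large numbers, the candidate thresholds lie in a fixed compact set $[y^-,y^+]\subset(x_0,\infty)$ and include all observations in a fixed neighbourhood of $x_1$. Since $R(2y^+)/n$ has a positive limit, the $S$-mass on each side of $\hat x_1$ is at least a constant times $n$. Doob's inequality gives $\sup_I|M(I)|=O_P(\sqrt n)$, the supremum being over intervals. Now

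$$
\hat\alpha=\frac{1+N((z,\hat x_1])}{S((z,\hat x_1])},\qquad\hat\beta=\frac{N((\hat x_1,\infty))}{S((\hat x_1,\infty))}.
$$

Substituting $dN=\lambda\,dS+dM$ gives

$$
(\hat\alpha,\hat\beta)=O_P(n^{-1/2})+
\begin{cases}
(\beta-\rho d_n,\ \beta),&\hat t\ge0,\\
(\alpha,\ \alpha+\rho d_n),&\hat t<0,
\end{cases}
\qquad\rho=\frac{S(I_j)}{S(I_j)+S(J_{\hat t})},\tag{6}
$$

with $j=1$ in the first case and $j=2$ in the second. The denominator of $\rho$ is at most $S(I_1)+S(I_2)$, so $\min(q,1-q)-o_P(1)\le\rho\le1$.

*The fitted threshold.* Keep $\hat x_0,\hat\alpha,\hat\beta$ fixed, and let $D(t)$ be the increase in log-likelihood when the threshold moves from $x_1$ to $y_t$. By (6), formula (4) applies on $J_{\hat t}$ with $f=o_P(d_n)$ and $g=-\operatorname{sgn}(\hat t)\rho d_n+o_P(d_n)$. Also $A_n(\hat t)\ge|\hat t|R(y^+)/(\alpha^*ny^+)$. So for some constant $\kappa>0$,

$$
D(\hat t)=(\rho+o_P(1))W_n(\hat t)-\tfrac12(\rho^2+o_P(1))A_n(\hat t)\le2|W_n(\hat t)|-\kappa|\hat t|.
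$$

The first observation $y_\tau$ above $x_1$ is a candidate. Given $R(x_1)\ge1$, the variable $\beta S(J_\tau)=\beta R(x_1)\log(y_\tau/x_1)$ is standard exponential. Hence

$$
D(\hat t)\ge D(\tau)=\log(\hat\alpha/\hat\beta)+(\hat\beta-\hat\alpha)S(J_\tau)=o_P(1).
$$

It follows that $\kappa|\hat t|\le2|W_n(\hat t)|+1$.

The density of $p$ is bounded, so Doob's inequality gives $\mathbb E\sup_{|t|\le T}W_n(t)^2\le CT$, with $C$ independent of $n$ and $T$. For $2^j\ge2/\kappa$ we obtain

$$
\limsup_n\mathbb P(|\hat t|\ge2^j)\le\sum_{i\ge j}\frac{C2^{i+1}}{(\kappa2^i/4)^2}=O(2^{-j}).
$$

Thus $\hat t$ is tight. Proposition 2 then gives $1-\rho=O_P(1/(nd_n^2))$, so that $(1-\rho)d_n=o_P(n^{-1/2})$. By (6), $\hat u$ and $\hat v$ are tight as well.

*The limit.* Put $Z_n(u,v,t)=\Gamma_n(u,v,r,t)$. By Section 4.1, $Z_n$ converges to a continuous process $Z$ whose unique maximizer is $\theta^*=(\xi_1/\sigma_1^2,\xi_2/\sigma_2^2,\zeta)$.

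By (5), each interval $(y_s,y_t]$ with $s<t$ fixed contains a candidate with probability tending to one. Asymptotic equicontinuity therefore gives $Z_n(\hat\theta)\ge\sup_QZ_n-o_P(1)$ for every compact box $Q$. For a closed set $H$, it follows that

$$
\limsup_n\mathbb P(\hat\theta\in H\cap Q)\le\mathbb P\Big(\sup_{H\cap Q}Z\ge\sup_QZ\Big)\le\mathbb P(\theta^*\in H)+\mathbb P(\theta^*\notin Q).
$$

Let $Q$ increase to $\mathbb R^3$. Tightness and the portmanteau theorem give $\hat\theta\Rightarrow\theta^*$. This limit does not depend on $r$, which gives the joint convergence with $n(\hat x_0-x_0)=E_n$. ∎

### 4.5. Proof of Theorem 2, case (ii), and of Theorem 3

We use two classical results.

- (Rényi [15].) If $Y_{(1)}<\dots<Y_{(n)}$ are the order statistics of a standard exponential sample and $Y_{(0)}=0$, then the variables $(n-j+1)(Y_{(j)}-Y_{(j-1)})$ are i.i.d. standard exponential.
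- (Darling and Erdős [6].) If the $\eta_j$ are i.i.d., centred, with variance one and a finite third absolute moment, then $\max_{l\le n}l^{-1}(\eta_1+\dots+\eta_l)^2/(2\log\log n)\to1$ in probability.

For $2\le j\le n$, put

$$
B_j=(X_{(j-1)},X_{(j)}],\qquad e_j=\int_{B_j}\lambda\,dS,\qquad s_j=\alpha S(B_j).
$$

By Rényi's result the $e_j$ are i.i.d. standard exponential. Moreover $s_j=e_j(1+O(d_n))$, uniformly in $j$. Set $e_1=s_1=0$. Let $\bar s_k$, $\bar s_k'$ and $\bar s$ be the averages of $s_j$ over $j\le k$, over $j>k$, and over all $j$.

We have $a_k=\alpha/\bar s_k$ and $b_k=\alpha/\bar s_k'$. By (3), $\hat k$ maximizes

$$
G_k=k\,\phi(\bar s_k/\bar s)+(n-k)\,\phi(\bar s_k'/\bar s),\qquad\phi(x)=x-1-\log x.
$$

Write $\asymp$ for two-sided bounds up to tight random factors that do not depend on $k$. The strong law, applied from each end, shows that $\log\bar s_k$ and $\log\bar s_k'$ are $O_P(1)$, uniformly for $2\le k\le n-1$. On compact subsets of $(0,\infty)$, $\phi(x)$ is comparable to $(x-1)^2$. Hence

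$$
G_k\asymp k(\bar s_k-\bar s)^2+(n-k)(\bar s_k'-\bar s)^2=\frac{k(n-k)}n(\bar s_k-\bar s_k')^2.\tag{7}
$$

Since $k(\bar s_k-\bar s)=-(n-k)(\bar s_k'-\bar s)$, the larger term of the sum comes from the shorter block. Let $l=\min(k,n-k)$, and let $U_k=l^{-1/2}\sum(e_j-1)$, the sum being over that block. As $\bar s=1+O_P(d_n)$, we get

$$
G_k\asymp\big(U_k+O_P(|d_n|\sqrt l)\big)^2\quad\text{uniformly in }k.\tag{8}
$$

The convention $e_1=0$ changes $U_k$ only by $O_P(1)$. The Darling–Erdős theorem, applied from each end, thus gives $\max_kU_k^2\sim2\log\log n$ in probability. By Kolmogorov's inequality, the partial sums of the $e_j-1$ are uniformly $O_P(\sqrt n)$.

*Suppose that $nd_n^2/\log\log n\to\infty$.* Let $k^*=1+N(I_1)$, so that $k^*/n\to1-q$. We have $s_j=e_j$ for $j\le k^*$ and $s_j=(\alpha/\beta)e_j$ for $j>k^*+1$. Therefore $\bar s_{k^*}-\bar s'_{k^*}=d_n/\beta+O_P(n^{-1/2})$, and (7) gives $G_{k^*}\asymp nd_n^2$. By (8),

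$$
\max_{k:\,l<\varepsilon n}\frac{G_k}{G_{k^*}}\le C_n\Big(\varepsilon+\frac{\log\log n}{nd_n^2}\Big),
$$

where $C_n$ is tight and does not depend on $\varepsilon$. So the probability that the estimators of cases (i) and (ii) differ has an upper limit which tends to zero with $\varepsilon$. Case (ii) now follows from case (i).

*Suppose that $nd_n^2=o(\log\log n)$.* For each $\varepsilon>0$, (8) gives

$$
\max_{k:\,l\ge\varepsilon n}G_k=O_P(nd_n^2),\qquad\text{whereas}\qquad\max_kG_k\asymp\log\log n.
$$

Hence $\min(\hat k,n-\hat k)<\varepsilon n$ with probability tending to one. Consistency of $\hat x_1$ would force $\hat k/n\to1-q\in(0,1)$, so Theorem 3 follows. ∎
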